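\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\xs}{x^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{The Exact Minimax Risk of Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider minimizing an $L$-smooth convex loss, in arbitrary dimension, from $N$ unbiased gradient samples of variance at most $\sigma^2$, when a minimizer lies within distance $R$ of the origin. We prove that for every $N\ge L^2R^2/(4\sigma^2)$ the smallest expected error that any algorithm can guarantee is exactly
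\[
\max_{c>0}\Big\{\sigma R\sqrt c-\frac{\sigma^2}{2L}\Phi_N(c)\Big\},
\]
where $\Phi_N$ is the $N$-th iterate of $c\mapsto c+c^2$. The last iterate of plain stochastic gradient descent attains this value, so momentum, averaging, adaptive scaling and exact function values cannot improve it. We also give a necessary and sufficient condition for the formula to hold. The proof constructs a least favorable prior on losses. Finally, for every prior, querying the minimizer of the posterior mean loss satisfies the same bound at all these horizons simultaneously, and accelerates when the noise is small.
\end{abstract}

\section{Introduction}

Most large learning problems are solved with noisy gradients. The loss $f:\R^d\to\R$ is an average over data, and at its $t$-th iterate $X_t$ the optimizer receives a mini-batch estimate
\begin{equation}\label{eq:sample}
g_t=\nabla f(X_t)+\xi_t ,
\end{equation}
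whose error $\xi_t$ has mean zero and variance at most $\sigma^2$. Stochastic gradient descent (SGD) moves along the latest sample. Other methods average the iterates, filter the samples, or rescale the coordinates. One would like to know which use of the samples is best.

\citet{casgrain} put this question in a statistical form. The loss is a latent random function, an optimizer is a process adapted to the samples, and performance is averaged over a prior. In that framework SGD arises when the gradient along the path is modeled as a martingale, and momentum arises from a linear state-space model. Two things separate these derivations from an optimality theorem. First, the models are placed on the process $\nabla f(X_t)$ and are not derived from a prior on $f$. Second, the optimality equations hold the observed filtration fixed, although an optimizer changes what it learns by changing where it queries.

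We prove such a theorem for smooth convex losses, with the final error as the criterion. We construct priors on losses and noise under which no algorithm can do better than SGD, up to an arbitrarily small tolerance. This determines the minimax risk exactly at every horizon $N\ge L^2R^2/(4\sigma^2)$. We then show that a Bayesian optimizer which ignores the informational effect of its queries has the same worst-case risk.

\subsection{Related Work}

The optimal order of the error, $LR^2/N^2+\sigma R/\sqrt N$ when this is below $LR^2$, is classical \citep{ny,lan}. For exact gradients and deterministic algorithms the minimax risk is known exactly. The optimized gradient method of \citet{kf}, which grew out of the performance estimation approach of \citet{dt14}, matches the lower bound of \citet{drori}.

With noise, the exact results known to us concern particular families of methods. The closest is that of \citet{gs}. They compute the worst-case error of SGD for all schedules in $[0,3/(2L)]^N$, and find the best predetermined schedule when $\sigma^2\ge \frac{2}{3\sqrt3}L^2R^2/\sqrt N$. The recursion $c\mapsto c+c^2$, the value $W_N$ below and the schedule attaining it are theirs. \citet{bz} enlarge the range of admissible steps and find the best nonnegative predetermined schedule when $L^2R^2/\sigma^2\le 29N/7$. \citet{cr} study proximal SGD. The lower bounds of \citet{gs} and \citet{bz} apply to SGD with a given schedule, and leave open whether another algorithm does better.

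Our prior uses several familiar devices. Smoothed maxima of affine functions appear in \citet{gn} and \citet{drori}. Random orthonormal frames, and a radial term that disables distant queries, are used by \citet{ws}. Hiding a new direction behind a Bernoulli variable is the idea of the probabilistic zero-chains of \citet{arjevani}. Our losses have no chain. They keep many directions active at once, and the oracle discloses each with a probability that is concave in its weight. Jensen's inequality then controls every possible query without losing a constant.

Our treatment of the Bayesian optimizer is a probabilistic version of the correspondence between subspace-search methods and fixed-step methods of \citet{dt20}, with conditional expectation in place of projection onto a span. In other learning problems, such as bandits, myopic Bayesian rules can settle on a wrong action forever; see \citet{rothschild} for this phenomenon of incomplete learning.

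\subsection{Contribution}

To our knowledge, Theorem~\ref{thm:exact} is the first exact evaluation of the minimax risk of smooth convex optimization with noisy gradients. It covers all randomized algorithms, with no span or boundedness condition and with access to exact function values. It also identifies precisely the parameters for which the formula is valid. For the remaining parameters we do not find the exact risk, but we show that the formula is asymptotically correct whenever $\sigma\gg LRN^{-3/2}$. Theorem~\ref{thm:greedy} shows that posterior mean minimization, which has no step size or momentum and does not use the horizon, attains all our upper bounds under every prior.

\subsection{Paper Structure}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:problem} states the minimax problem. Section~\ref{sec:value} gives the main theorem and describes the prior. Section~\ref{sec:algorithms} treats SGD, momentum and posterior mean minimization. All proofs are in the appendices.

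\section{A Statistical Model for Losses and Optimizers}\label{sec:model}

Fix $L,R,\sigma>0$ and an integer $N\ge1$. All norms are Euclidean. An \emph{instance} in dimension $d$ is a pair $(f,G)$. The loss $f:\R^d\to\R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $\xs$. The oracle $G(x,z)$ is a Borel function of the query $x$ and a random seed $z$, and satisfies
\[
\E_z\, G(x,z)=\nabla f(x),\qquad \E_z\|G(x,z)-\nabla f(x)\|^2\le\sigma^2\qquad\text{for all }x\in\R^d .
\]
Let $\Cl_d$ be the set of instances with $\|\xs\|\le R$. A \emph{prior} is the law of a random instance with $\E\|\xs\|^2\le R^2$. In particular, every element of $\Cl_d$ defines a prior.

At step $t=0,1,\dots$ the optimizer chooses any $X_t\in\R^d$ and observes $f(X_t)$ and $g_t=G(X_t,z_t)$, where $z_t$ is a fresh independent seed. Let $\F_t$ be generated by the optimizer's own random seed and the observations from steps $0,\dots,t-1$. An \emph{optimizer} is any measurable rule for which $X_t$ is $\F_t$-measurable. The filtration $\F$ therefore depends on the optimizer. Let $\G_t$ be generated by $\F_t$, the instance, $\xs$ and $z_0,\dots,z_{t-1}$. The errors in \eqref{eq:sample} satisfy
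\begin{equation}\label{eq:noise}
\E[\xi_t\mid\G_t]=0,\qquad \E[\|\xi_t\|^2\mid\G_t]\le\sigma^2 .
\end{equation}
Our upper bounds use only \eqref{eq:noise}, so they also hold for noise that depends on the history. Throughout we write
\[
v_t=\nabla f(X_t),\qquad \Delta_t=f(X_t)-f(\xs).
\]

\section{The Optimizer's Minimax Problem}\label{sec:problem}

After $N$ observations the optimizer returns $X_N$. The dimension-free minimax risk is
\begin{equation}\label{eq:minimax}
V_N=\sup_{d\ge1}\ \inf_{\text{optimizers}}\ \sup_{(f,G)\in\Cl_d}\E\,\Delta_N .
\end{equation}

To describe the candidate value, let $\Phi_0(c)=c$ and $\Phi_{t+1}(c)=\Phi_t(c)+\Phi_t(c)^2$, and set
\begin{equation}\label{eq:W}
W_N=\max_{c>0}\Big\{\sigma R\sqrt c-\frac{\sigma^2}{2L}\Phi_N(c)\Big\}.
\end{equation}
The polynomial $\Phi_N$ has nonnegative coefficients, so the objective is strictly concave and has a unique maximizer $c_0$. Define
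\begin{equation}\label{eq:sequences}
c_t=\Phi_t(c_0),\qquad D_t=\prod_{s=t}^{N-1}(1+2c_s)\quad(0\le t\le N),\qquad h_t=c_tD_{t+1}\quad(0\le t<N).
\end{equation}
Then $D_N=1$, $D_t=D_{t+1}+2h_t$ and $D_t=\Phi_{N-t}'(c_t)$. The first-order condition in \eqref{eq:W} reads
\begin{equation}\label{eq:foc}
c_0D_0^2=\gamma,\qquad\text{where }\gamma=L^2R^2/\sigma^2 .
\end{equation}
The following condition depends only on $N$ and $\gamma$:
\begin{equation}\label{eq:star}
h_0\le 2\,(1-1/D_0).
\end{equation}
The number $h_0/L$ will be the first step size of SGD. Roughly, \eqref{eq:star} says that this step stays below the stability limit $2/L$.

\section{The Value of the Minimax Problem}\label{sec:value}

\begin{theorem}[Exact Minimax Risk]\label{thm:exact}
We have $V_N=W_N$ if and only if \eqref{eq:star} holds. In particular,
\[
V_N=W_N\qquad\text{for every }N\ge\frac{L^2R^2}{4\sigma^2}.
\]
The number $4$ cannot be replaced by a larger constant.
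\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

For any fixed $L,R,\sigma$, this gives the minimax risk at all but finitely many horizons. If $\sigma\ge LR/2$, it gives the risk at every horizon. The main step is the following lower bound, which holds for all parameters.

\begin{theorem}[Least Favorable Prior]\label{thm:lower}
For every $\epsilon>0$ there are a dimension $d$ and a prior supported on $\Cl_d$ under which every optimizer satisfies
\[
\Prob\big(\Delta_N\ge W_N-\epsilon\big)\ge1-\epsilon .
\]
Consequently $V_N\ge W_N$. If \eqref{eq:star} fails, then $V_N>W_N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Structure of the Prior}

This subsection is an informal guide to the proof. Take $L=1$ and $a=\sigma\sqrt{c_0}$, and draw $k$ random orthonormal vectors $u_i\in\R^d$, where $N\ll k\ll d$. The loss is essentially the Moreau envelope of
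\[
x\longmapsto\max\Big\{0,\ \max_{i\le k}\big(aR+a\sqrt k\,\ip{u_i}{x}\big)\Big\}.
\]
Its gradient is $a\sqrt k\sum_i y_iu_i$, with weights $y_i\ge0$ that sum to at most one. When they sum to one, the oracle keeps the $i$-th term with probability
\[
p_i=\frac{kc_0y_i}{1+kc_0y_i},
\]
divides it by $p_i$ if it is kept, and drops it otherwise. The variance is $\sigma^2\sum_iy_i=\sigma^2$, whatever the weights are.

Suppose that a fraction $q$ of the directions has not yet been disclosed. Since $p_i$ is concave in $y_i$, the optimizer learns fastest by spreading the weight evenly over these directions. Even then, a fraction $q^2/(q+c_0)$ remains hidden. In the variable $c_0/q$ this is the map $c\mapsto c+c^2$. After $N$ steps a fraction $q=c_0/c_N$ is still hidden, and a point orthogonal to those directions has loss at least $aR-a^2/(2q)=W_N$.

\begin{remark}
Along this fastest path, in the limit of large $k$, the true gradients obey $v_{t+1}=v_t-c_t\xi_t$ and form a $\G$-martingale. The association between SGD and martingale gradients proposed by \citet[Section 5.1]{casgrain} thus reappears for a prior on actual losses. Here the martingale is driven by the sampling noise, through its effect on the next query.
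\end{remark}

\section{Recovering Optimal Algorithms}\label{sec:algorithms}

\subsection{Stochastic Gradient Descent}

The next bound is due to \citet{gs}, with the range of step sizes extended by \citet{bz}. We include a proof because we need it in a form that also applies to the Bayesian optimizer.

\begin{proposition}\label{prop:sgd}
Assume \eqref{eq:star}. Under every prior, the optimizer
\begin{equation}\label{eq:sgd}
X_0=0,\qquad X_{t+1}=X_t-\frac{h_t}{L}\,g_t
\end{equation}
satisfies $\E\,\Delta_N\le W_N$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Under \eqref{eq:star}, the method \eqref{eq:sgd} is therefore minimax among all optimizers. It is also Bayes optimal, to any prescribed tolerance, for a prior from Theorem~\ref{thm:lower}. No version of Adam, AdaGrad, Kalman filtering, iterate averaging or line search that uses $N$ queries has a smaller worst-case risk.

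\subsection{Momentum Methods}

When the noise is small, predetermined schedules for SGD are polynomially suboptimal \citep{bz}. Momentum extends the range in which $W_N$ is the correct value to first order. Put
\[
\chi=\min\Big\{1,\frac{2LR}{\sigma N^{3/2}}\Big\},\qquad \lambda_t=\tfrac12\min\{t+1,\chi N\}\quad(0\le t<N),\qquad\lambda_N=0,
\]
and let $A_t=\lambda_0+\dots+\lambda_t$ and $\eta_t=\lambda_t^2/A_t$. Starting from $X_0=Z_0=0$, consider the following accelerated method, which is of the type studied by \citet{lan}:
\begin{equation}\label{eq:momentum}
Z_{t+1}=Z_t-\frac{\lambda_t}{L}g_t,\qquad
A_{t+1}X_{t+1}=A_t\Big(X_t-\frac{\eta_t}{L}g_t\Big)+\lambda_{t+1}Z_{t+1}.
\end{equation}

\begin{proposition}\label{prop:momentum}
Under every prior, \eqref{eq:momentum} satisfies $\E\,\Delta_N\le \overline W_N$, where
\[
\overline W_N=\frac{\sigma R}{\sqrt N}\cdot\frac{2+\chi\log(e/\chi)}{2-\chi}\quad\text{if }\chi<1,
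\qquad
\overline W_N=\frac{2LR^2}{N^2}+\frac{2\sigma R}{\sqrt N}\quad\text{if }\chi=1 .
\]
Moreover, $V_N/W_N\to1$ along every sequence of parameters with $N\to\infty$ and $\sigma N^{3/2}/(LR)\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Posterior Mean Minimization}

Given a prior, a \emph{posterior mean optimizer} is an optimizer satisfying
\begin{equation}\label{eq:greedy}
X_t\in\arg\min_{x\in\R^d}\ \E\big[f(x)-f(\xs)\mid\F_t\big]\qquad\text{for all }t\ge0 .
\end{equation}
One exists, for example, whenever $f$ is almost surely coercive, since the posterior mean is then coercive by Fatou's lemma. The rule is equivalent to $\E[\nabla f(X_t)\mid\F_t]=0$. This is the equation left over from the stochastic Euler--Lagrange system of \citet{casgrain} when the kinetic energy is removed. It assigns no value to the information that a query will produce.

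\begin{theorem}[Optimality without Exploration]\label{thm:greedy}
Under every prior, every posterior mean optimizer satisfies the following bounds, simultaneously for all $N\ge1$.
\begin{enumerate}
\item[(a)] $\E\,\Delta_N\le W_N=V_N$ whenever \eqref{eq:star} holds.
\item[(b)] $\E\,\Delta_N\le \overline W_N\le 2LR^2/N^2+3\sigma R/\sqrt N$.
\item[(c)] If the gradients are exact, then $\E\,\Delta_N\le LR^2/(2\theta_N^2)$. Here the positive numbers $\theta_t$ are given by $\theta_0=1$, $\theta_t^2-\theta_t=\theta_{t-1}^2$ for $0<t<N$, and $\theta_N^2-\theta_N=2\theta_{N-1}^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The losses constructed for Theorem~\ref{thm:lower} are coercive. Under \eqref{eq:star}, the worst Bayes risk of \eqref{eq:greedy} over all priors therefore equals that of the fully optimal Bayesian policy, which plans its future observations. The constant in (c) is the deterministic minimax risk found by \citet{kf} and \citet{drori}. These are statements about the worst prior, and exploration may still help under a particular one.

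\section{Discussion and Open Problems}

We have shown that once $N\ge L^2R^2/(4\sigma^2)$, three quantities coincide: the minimax risk over all algorithms, the worst-case risk of a tuned SGD, and the worst Bayes risk of posterior mean minimization. \citet{casgrain} asked whether Adam and AdaGrad can also be derived from an optimality principle. In this regime, a principle that strictly prefers them to SGD must use more than convexity, smoothness and a variance bound, or a criterion other than the worst-case expected final error.

The exact value of $V_N$ when \eqref{eq:star} fails remains open. When $\sigma$ is of order $LRN^{-3/2}$, our results do not determine even its leading constant. Our prior also needs a large dimension and noise whose law depends on the query. It would be interesting to know whether $W_N$ is still the minimax risk in dimension $O(N)$, or under additive Gaussian noise.

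\appendix

\section{Construction of the Prior}\label{app:prior}

Replacing $(f,G,\sigma)$ by $(f/L,G/L,\sigma/L)$ divides $V_N$, $W_N$ and $\overline W_N$ by $L$ and leaves $\gamma$ and $\chi$ unchanged. We therefore take $L=1$ in all the appendices.

\subsection{The Loss}

Fix $c,b>0$ and an integer $k\ge1$, and put $a=\sigma\sqrt c$ and $\ell=a\sqrt k$. For $1\le i\le k$ let $\ell_i=\ell$ and $b_i=b$. The index set $I$ is either $\{1,\dots,k\}$ or $\{0,1,\dots,k\}$. The index $0$ has its own parameters $\ell_0,b_0>0$ and is needed only for the strict inequality in Theorem~\ref{thm:lower}. We require
\begin{equation}\label{eq:budget}
\sum_{i\in I}b_i^2/\ell_i^2\le R^2 .
\end{equation}
The indices $1,\dots,k$ contribute $b^2/a^2$ to this sum. Set
\[
M=2\max_{i\in I}\ell_i,\qquad B=2R+M+2\max_{i\in I}b_i/M .
\]
Let $U=(u_i)_{i\in I}$ be a uniformly distributed orthonormal frame in $\R^d$, and define
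\begin{align}
\varphi(w)&=\max\Big\{0,\ M(\|w\|-R),\ \max_{i\in I}\big(b_i+\ell_i\ip{u_i}{w}\big)\Big\},\label{eq:phi}\\
f(x)&=\min_{w\in\R^d}\big\{\varphi(w)+\tfrac12\|x-w\|^2\big\}.\label{eq:envelope}
\end{align}

\begin{lemma}\label{lem:loss}
The function $f$ is convex, coercive and $1$-smooth, and attains its minimum value $0$ at a point of norm at most $R$. Moreover:
\begin{enumerate}
\item[(i)] There are Borel functions $\omega\in(0,1]$ and $y_i\ge0$ of $(U^\top x,\|x\|)$, with $\sum_iy_i\le1$, such that the minimizer in \eqref{eq:envelope} and the gradient are
\[
w=\omega x-\sum_{i\in I}y_i\ell_iu_i,\qquad \nabla f(x)=(1-\omega)x+\sum_{i\in I}y_i\ell_iu_i .
\]
If $y_i>0$, the $i$-th affine function attains the maximum in $\varphi(w)$. The value $f(x)$ is also a function of $(U^\top x,\|x\|)$.
\item[(ii)] If $\|x\|>B$, then all $y_i$ vanish and $f(x)\ge b$.
\item[(iii)] For every $x$ and every nonempty $J\subseteq\{1,\dots,k\}$,
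\[
f(x)\ge b+\frac{\ell}{|J|}\sum_{i\in J}\ip{u_i}{x}-\frac{\ell^2}{2|J|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Moreau envelope of a convex function is convex and $1$-smooth, with gradient $x-w$. Since $\varphi$ is $M$-Lipschitz, $\|x-w\|\le M$. Thus $f(x)\ge M(\|x\|-M-R)$, which gives coercivity. We have $f\ge0$. By \eqref{eq:budget}, the point $\xs=-\sum_i(b_i/\ell_i)u_i$ has norm at most $R$ and $f(\xs)\le\varphi(\xs)=0$.

(i) The optimality condition $x-w\in\partial\varphi(w)$ says that
\[
x-w=\sum_i\mu_i\ell_iu_i+\mu M\,w/\|w\| ,
\]
where $\mu_i$, $\mu$ and a multiplier for the constant piece are nonnegative, sum to one, and vanish on pieces that do not attain the maximum. The last term is present only if $\|w\|\ge R$. Put $\omega=(1+\mu M/\|w\|)^{-1}$, with $\omega=1$ if $\mu=0$, and put $y_i=\omega\mu_i$. This gives both formulas.

After substituting the formula for $w$, the quantities $U^\top w$, $\|w\|$ and $\|x-w\|$ depend only on $\omega$, the multipliers and $(U^\top x,\|x\|)$. The optimality conditions thus form a semialgebraic system with parameters $(U^\top x,\|x\|)$, and we fix a semialgebraic selection of its solutions. The same substitution proves the claim about $f(x)$.

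(ii) If $\|x\|>B$, then $\|w\|>2R+2\max_ib_i/M$. Hence, for every $i$,
\[
M(\|w\|-R)>b_i+\tfrac12M\|w\|\ge b_i+\ell_i\ip{u_i}{w}.
\]
So all $y_i$ vanish, and $f(x)\ge M(\|w\|-R)\ge b$.

(iii) Let $v=(\ell/|J|)\sum_{i\in J}u_i$. Then $\varphi\ge b+\ip{v}{\cdot}$, and so $f(x)\ge b+\ip vx-\|v\|^2/2$. Finally, $\|v\|^2=\ell^2/|J|$.
\end{proof}

\subsection{The Oracle}

At a query $x$ let $s=s(x)=\sum_{i=1}^ky_i\in[0,1]$, and set
\[
p_i=\frac{kc\,s\,y_i}{1+kc\,s\,y_i}\quad(1\le i\le k),\qquad p_0=1 .
\]
The seed $z=(z^i)_{i\in I}$ consists of independent uniform variables on $(0,1)$. The oracle is
\begin{equation}\label{eq:oracle}
G(x,z)=(1-\omega)x+\sum_{i\in I:\ z^i<p_i}\frac{y_i\ell_i}{p_i}\,u_i .
\end{equation}
It is unbiased, because $p_i>0$ whenever $y_i>0$. Its variance is zero if $s=0$. Otherwise, since $\ell^2=\sigma^2kc$, its variance is
\[
\sum_{i\ge1:\ y_i>0}\ell^2y_i^2\,\frac{1-p_i}{p_i}=\sum_{i=1}^k\frac{\sigma^2y_i}{s}=\sigma^2 .
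\]
Hence $(f,G)\in\Cl_d$ for every frame $U$, and the law of $U$ defines a prior.

We say that the index $i$ is \emph{disclosed} at step $t$ if it occurs in the sum \eqref{eq:oracle} at that step. Let $J_t\subseteq\{1,\dots,k\}$ be the set of indices not disclosed before step $t$. Write $q_t=|J_t|/k$ and $s_t=s(X_t)$, so that $q_0=1$.

\subsection{What an Optimizer Can Learn}

\begin{lemma}\label{lem:count}
Let $\nu>0$. For every optimizer, with probability at least $1-Ne^{-2k\nu^2}$,
\[
q_{t+1}\ge\frac{q_t^2}{q_t+cs_t^2}-\nu\qquad\text{for all }0\le t<N ,
\]
where the fraction is read as $0$ if $q_t=0$.
\end{lemma}

\begin{proof}
Condition on $\G_t$ and suppose that $n=|J_t|>0$. Each $i\in J_t$ remains undisclosed independently, with probability $1/(1+kcs_ty_i)$. This is a convex nonincreasing function of $y_i$, and the average of $y_i$ over $J_t$ is at most $s_t/n$. Jensen's inequality gives
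\[
\E[q_{t+1}\mid\G_t]\ge\frac nk\cdot\frac1{1+kcs_t^2/n}=\frac{q_t^2}{q_t+cs_t^2}.
\]
By Hoeffding's inequality and $n\le k$, the probability that $q_{t+1}$ falls more than $\nu$ below its conditional mean is at most $e^{-2k\nu^2}$. Now sum over $t$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $0<\delta\le1$ and $d>n_0:=N+k+1$. For every optimizer, with probability at least
\[
1-\frac{4(N+1)(k+1)}{\delta^2(d-n_0)},
\]
we have $|\ip{u_i}{X_t}|\le\delta\|X_t\|$ for all $t\le N$ and all $i\in I$ not disclosed before step $t$.
\end{lemma}

\begin{proof}
Let $\Hs_t$ be generated by the optimizer's seed, all the oracle seeds, the vectors $U^\top X_r$ for $r<t$, and the pairs $(i,u_i)$ disclosed before step $t$. By Lemma~\ref{lem:loss}(i), the value $f(X_r)$, the coefficients in \eqref{eq:oracle} and the set of indices disclosed at step $r$ are functions of $U^\top X_r$, $\|X_r\|$ and $z_r$. It follows by induction that $X_0,\dots,X_t$ are $\Hs_t$-measurable.

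Let $S_t$ be the span of $X_0,\dots,X_{t-1}$ and the vectors disclosed before step $t$. Its dimension is at most $n_0$. We claim that, given $\Hs_t$, the law of $U$ is invariant under $U\mapsto QU$ for all orthogonal $Q$ that fix $S_t$ pointwise. This holds at $t=0$. To pass to $t+1$, we first condition on $U^\top X_t$. This quantity is unchanged by those $Q$ that also fix $X_t$, so invariance under that subgroup is preserved. The newly disclosed indices are now known, and we condition on the corresponding columns of $U$. These columns are equivariant functions of $U$, so the conditional law is invariant under their stabilizer. This proves the claim.

Let $e_t$ be the unit vector along the component of $X_t$ orthogonal to $S_t$, with $e_t=0$ if that component vanishes. The nonzero $e_t$ are orthonormal. By the claim, $\E[\ip{u_i}{e_t}^2\mid\Hs_t]\le1/(d-n_0)$ for all $i\in I$. By Markov's inequality, the event
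\begin{equation}\label{eq:smallproducts}
\sum_{i\in I}\sum_{t=0}^N\ip{u_i}{e_t}^2\le\delta^2/4
\end{equation}
has at least the stated probability.

Write $X_t=\sum_{r\le t}\zeta_re_r+\sum_j\zeta'_ju_j$, where the first sum omits zero vectors and $j$ ranges over the indices disclosed before step $t$. On the event \eqref{eq:smallproducts},
\[
\|X_t\|^2\ge\|\zeta\|^2+\|\zeta'\|^2-\|\zeta\|\,\|\zeta'\|\ge\tfrac34\|\zeta\|^2 .
\]
An undisclosed $u_i$ is orthogonal to the $u_j$ in the second sum. Therefore $|\ip{u_i}{X_t}|\le\|\zeta\|\,\delta/2\le\delta\|X_t\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use the construction of Appendix~\ref{app:prior} with $c=c_0$. We choose $\nu$ small, then $k$ large, then $\delta$ small, and finally $d$ large. Since $M$ and $B$ do not depend on $\delta$ or $d$, we can make $\nu$, $MB\delta$ and the failure probabilities in Lemmas~\ref{lem:count} and~\ref{lem:hidden} as small as we wish, uniformly over optimizers. We work on the intersection of the events in these two lemmas.

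If $\|X_N\|>B$, Lemma~\ref{lem:loss}(ii) gives $\Delta_N\ge b$. Otherwise we apply Lemma~\ref{lem:loss}(iii) with $J=J_N$. In both cases, provided $q_N>0$,
\begin{equation}\label{eq:final}
\Delta_N\ge b-\frac{a^2}{2q_N}-MB\delta .
\end{equation}
The map $\psi(q)=q^2/(q+c)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and
\begin{equation}\label{eq:conjugacy}
\psi(c/x)=c/(x+x^2)\qquad\text{for all }x>0 .
\end{equation}
Since $s_t\le1$, Lemma~\ref{lem:count} gives $q_{t+1}\ge\psi(q_t)-\nu$.

\paragraph{The bound $W_N$.}
Take $I=\{1,\dots,k\}$ and $b=aR$, so that \eqref{eq:budget} holds. By \eqref{eq:conjugacy} and induction, $q_t\ge c_0/c_t-t\nu$. Substituting into \eqref{eq:final} gives a lower bound that can be made arbitrarily close to
\[
aR-\frac{a^2c_N}{2c_0}=\sigma R\sqrt{c_0}-\frac{\sigma^2c_N}{2}=W_N .
\]
This proves the probability statement. The error is nonnegative, and a worst-case risk is at least an average risk, so $V_N\ge W_N$.

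\paragraph{Strict inequality.}
Suppose that \eqref{eq:star} fails. We add one direction, which absorbs part of the weight at the first query. By \eqref{eq:foc} we have $R=aD_0$. Let $\tau=aR-a^2=a^2(D_0-1)>0$. For a small $\varepsilon>0$, fixed before $\nu,k,\delta,d$, take $I=\{0,\dots,k\}$ and
\[
b=a\sqrt{R^2-\varepsilon(2\tau+\varepsilon a^2)^2/\tau},\qquad
\ell_0^2=\tau/\varepsilon,\qquad
b_0=b-(1-\varepsilon)a^2+\tau .
\]
Then $0<b_0\le2\tau+\varepsilon a^2$, so \eqref{eq:budget} holds. Also
\begin{equation}\label{eq:bexp}
b=aR-2\varepsilon a^2(1-1/D_0)+O(\varepsilon^2).
\end{equation}

Consider the first query, and suppose that $s_0>0$. Then $\|X_0\|\le B$, and some $i\ge1$ has $y_i\ge s_0/k$. The $i$-th affine function attains the maximum in $\varphi(w)$, so at $w$ it is at least the $0$-th one. We have $\ip{u_j}{w}=\omega\ip{u_j}{X_0}-y_j\ell_j$ for all $j$, and $y_0\le1-s_0$. Lemma~\ref{lem:hidden} and $\ell+\ell_0\le M$ now yield
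\[
b-a^2s_0\ge b_0-\ell_0^2(1-s_0)-MB\delta .
\]
Since $b-b_0=(1-\varepsilon)a^2-\varepsilon\ell_0^2$, this rearranges to
\[
s_0\le1-\varepsilon+\frac{MB\delta}{a^2+\ell_0^2},
\]
which is also true if $s_0=0$.

Put $\tilde c_1=c_0+(1-\varepsilon)^2c_0^2$. Up to errors that vanish with $\nu$ and $MB\delta$, Lemma~\ref{lem:count} gives $q_1\ge c_0/\tilde c_1$, and then \eqref{eq:conjugacy} gives $q_N\ge c_0/\Phi_{N-1}(\tilde c_1)$. From \eqref{eq:final} we conclude that
\[
V_N\ge b-\tfrac12\sigma^2\,\Phi_{N-1}(\tilde c_1).
\]
Now $\Phi_{N-1}(\tilde c_1)=c_N-2\varepsilon c_0^2D_1+O(\varepsilon^2)$ and $\sigma^2c_0^2D_1=a^2h_0$. Together with \eqref{eq:bexp}, this gives
\[
V_N\ge W_N+\varepsilon a^2\big[h_0-2(1-1/D_0)\big]+O(\varepsilon^2).
\]
The bracket is positive because \eqref{eq:star} fails. Taking $\varepsilon$ small proves $V_N>W_N$. \qed

\section{The Threshold Condition}\label{app:threshold}

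For $0\le t<N$ define
\[
\alpha_t=\frac{h_t}{D_t-1},\qquad \beta_t=\alpha_tD_t=h_t+\alpha_t .
\]
Since $D_t-1=2\sum_{r\ge t}h_r$, we have $0<\alpha_t\le1/2$. The inequality $\beta_t\le2$ is equivalent to $h_t\le2(1-1/D_t)$, so \eqref{eq:star} says that $\beta_0\le2$.

\begin{lemma}\label{lem:threshold}
\begin{enumerate}
\item[(i)] If \eqref{eq:star} holds, then $\beta_t\le2$ for all $t<N$.
\item[(ii)] If $\gamma\le4N$, then \eqref{eq:star} holds.
\item[(iii)] If \eqref{eq:star} holds, then $\gamma\le(4+o(1))N$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to show that $\beta_{t+1}>2$ implies $\beta_t>2$. If $\beta_{t+1}>2$, then $h_{t+1}>3/2$ and so $D_{t+1}>4$. Also $h_t/h_{t+1}=(1+2c_{t+1})/(1+c_t)\ge1+c_t$. Hence
\[
\frac{h_t}{2}>(1+c_t)\Big(1-\frac1{D_{t+1}}\Big)\ge1-\frac{1-3c_t}{D_{t+1}}\ge1-\frac1{(1+2c_t)D_{t+1}}=1-\frac1{D_t}.
\]

(ii) We first show that $c_0\le1/N$. Let $\bar c_t=\Phi_t(1/N)$ and $r_t=\bar c_t/(1+\bar c_t)\in(0,1)$. From $1/\bar c_{t+1}=1/\bar c_t-1+r_t$ we get $1/\bar c_N=\sum_{t<N}r_t$. From $1+2\bar c_t=(1+r_t)\,\bar c_{t+1}/\bar c_t$ we get
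\[
\Phi_N'(1/N)=N\,\frac{\prod_{t<N}(1+r_t)}{\sum_{t<N}r_t}\ge2N .
\]
The last inequality holds because $\prod_t(1+r_t)-2\sum_tr_t$ is affine in each $r_t$, and equals $2^j-2j\ge0$ at a vertex of $[0,1]^N$ with $j$ ones. The strictly increasing function $c\,\Phi_N'(c)^2$ is thus at least $4N\ge\gamma$ at $c=1/N$. By \eqref{eq:foc}, $c_0\le1/N$, and so $c_0D_0=\sqrt{\gamma c_0}\le2$.

If $h_0<1/2$, then $\beta_0<1$. Otherwise $D_1=D_0-2h_0\le D_0-1$, and $\beta_0=c_0D_0D_1/(D_0-1)\le2$.

(iii) We may assume that $\gamma\ge4N$. By (i), every $h_t$ is below $2$, so $(1+2c_0)^N\le D_0\le1+4N$. Thus $c_0\to0$, and $D_0=\sqrt{\gamma/c_0}\to\infty$. The inequality $1+2c_t\le(1+c_t)^2$ gives $c_N\ge c_0\sqrt{D_0}$. Combined with $1/c_0\le N+1/c_N$, this yields $1/c_0\le N/(1-D_0^{-1/2})$. Therefore
\[
\gamma=\frac{h_0^2(1+2c_0)^2}{c_0}\le(4+o(1))N .\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{prop:sgd} and~\ref{prop:momentum} and Theorem~\ref{thm:greedy}}\label{app:upper}

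\subsection{Reference Paths}

Every convex $1$-smooth function satisfies
\begin{equation}\label{eq:interp}
f(x)-f(x')-\ip{\nabla f(x')}{x-x'}\ge\tfrac12\|\nabla f(x)-\nabla f(x')\|^2
\end{equation}
for all $x,x'$; see, for example, \citet[Theorem 4]{thg}. In particular $\|v_t\|^2\le2\Delta_t$.

Fix a prior and an optimizer with $\E\,\Delta_t<\infty$ for all $t$, so that $v_t$ and $g_t$ are square integrable. Let $Y_0,\dots,Y_N$ be square-integrable vectors with $Y_t$ measurable for $\F_t$. Set $Y_\star=\xs$, $v_\star=0$ and $\Delta_\star=0$. We call $Y$ a \emph{reference path} for the optimizer if
\begin{equation}\label{eq:ref}
\E\Big[\Delta_i-\Delta_j-\ip{v_j}{Y_i-Y_j}-\tfrac12\|v_i-v_j\|^2\Big]\ge0
\end{equation}
for all $0\le j\le N$ and $i\in\{\star,0,\dots,j-1\}$. The quantities $\Delta_t$, $v_t$ and $g_t$ always refer to the actual queries $X_t$.

The iterates of \eqref{eq:sgd} and \eqref{eq:momentum} are square integrable, by induction and $\|v_t\|\le\|X_t-\xs\|$. By \eqref{eq:interp}, each of these optimizers has its own path as a reference path.

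\begin{lemma}\label{lem:transfer}
For a posterior mean optimizer, $\E\,\Delta_t\le R^2/2$ for all $t$, and every square-integrable $\F$-adapted sequence is a reference path.
\end{lemma}

\begin{proof}
Comparing $X_t$ with $0$ in \eqref{eq:greedy} gives $\E\,\Delta_t\le\E[f(0)-f(\xs)]\le R^2/2$. Since $\|\nabla f(x)\|\le\|x-\xs\|$, we may differentiate under the conditional expectation in \eqref{eq:greedy}. Thus $\E[v_j\mid\F_j]=0$.

For $0\le i<j$, \eqref{eq:interp} shows that the integrable variable inside the expectation in \eqref{eq:ref} is at least
\[
\ip{v_j}{(X_i-Y_i)-(X_j-Y_j)} .
\]
For $i=\star$ it is at least $\ip{v_j}{Y_j-X_j}$. In both cases the second factor is $\F_j$-measurable, so the conditional expectation of the inner product given $\F_j$ is zero. This proves \eqref{eq:ref}.
\end{proof}

\subsection{The Bound $W_N$}

The potential and the quadratic identity in the next proof come from \citet{gs}.

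\begin{lemma}\label{lem:sgd}
Assume \eqref{eq:star}. If the sequence $Y_0=0$, $Y_{t+1}=Y_t-h_tg_t$ is a reference path, then $\E\,\Delta_N\le W_N$.
\end{lemma}

\begin{proof}
Let $m_0=0$ and $Q_0=\xs$, and define
\[
m_{t+1}=(1-\alpha_t)m_t+\alpha_t\big(\Delta_t-\tfrac12\|v_t\|^2\big),\qquad
Q_{t+1}=(1-\alpha_t)Q_t+\alpha_t(Y_t-v_t).
\]
Put $w_t=Y_t-Q_t$, which is $\G_t$-measurable. Inequality \eqref{eq:ref} with $j=t$ can be written as
\[
\E\big[\Delta_t+\tfrac12\|v_t\|^2\big]\le\E\big[\Delta_i-\tfrac12\|v_i\|^2+\ip{v_t}{Y_t-(Y_i-v_i)}\big].
\]
The pair $(m_t,Q_t)$ is a convex combination, with deterministic weights, of the pairs $(\Delta_i-\frac12\|v_i\|^2,\,Y_i-v_i)$ for $i\in\{\star,0,\dots,t-1\}$. Averaging gives
\begin{equation}\label{eq:averaged}
\E\big[\Delta_t+\tfrac12\|v_t\|^2\big]\le\E\big[m_t+\ip{v_t}{w_t}\big].
\end{equation}
For $t<N$ we therefore have
\begin{gather*}
\E[m_{t+1}-m_t]\le\alpha_t\,\E\big[\ip{v_t}{w_t}-\|v_t\|^2\big],\\
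w_{t+1}=(1-\alpha_t)w_t-(h_t-\alpha_t)v_t-h_t\xi_t .
\end{gather*}
If $h=\alpha(D-1)$ and $D'=D-2h$, comparing the coefficients of $\|w\|^2$, $\ip vw$ and $\|v\|^2$ verifies the identity
\[
\frac{\|w\|^2}{2D}-\frac{\|(1-\alpha)w-(h-\alpha)v\|^2}{2D'}-\alpha\ip vw+\alpha\|v\|^2
=\frac{\alpha(2-\alpha D)}{2DD'}\|w-Dv\|^2 .
\]
Apply it with $(\alpha,h,D,D')=(\alpha_t,h_t,D_t,D_{t+1})$. The right side is nonnegative by Lemma~\ref{lem:threshold}(i). Using \eqref{eq:noise}, we find that $P_t=\E[m_t+\|w_t\|^2/(2D_t)]$ satisfies
\[
P_{t+1}-P_t\le\frac{\sigma^2h_t^2}{2D_{t+1}}=\frac{\sigma^2}{2}\big(c_tD_t-c_{t+1}D_{t+1}\big).
\]
We have $P_0\le R^2/(2D_0)$. By \eqref{eq:averaged} and $D_N=1$, we also have $\E\,\Delta_N\le P_N$. Summing over $t$ and using $R=\sigma\sqrt{c_0}\,D_0$,
\[
\E\,\Delta_N\le\frac{R^2}{2D_0}+\frac{\sigma^2}{2}(c_0D_0-c_N)=\sigma R\sqrt{c_0}-\frac{\sigma^2c_N}{2}=W_N .\qedhere
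\]
\end{proof}

Lemma~\ref{lem:sgd} proves Proposition~\ref{prop:sgd}. With Theorem~\ref{thm:lower}, it shows that $V_N=W_N$ under \eqref{eq:star}. With Lemma~\ref{lem:transfer}, it then proves Theorem~\ref{thm:greedy}(a).

\subsection{The Accelerated Bounds}

For the moment let $\lambda_0>0$, $\lambda_1,\dots,\lambda_N\ge0$ and $\eta_t\in[0,1]$ be arbitrary, with $A_t=\sum_{r\le t}\lambda_r$. Generate $(Y_t,Z_t)$ from the observed $g_t$ by the recursion \eqref{eq:momentum}, with $Y$ in place of $X$. Then $Y$ is a reference path both for the optimizer \eqref{eq:momentum} and, by Lemma~\ref{lem:transfer}, for a posterior mean optimizer. What follows applies to either.

Add the inequalities \eqref{eq:ref} for the pairs $(\star,j)$ with weights $\lambda_j$, and for the pairs $(j-1,j)$ with weights $A_{j-1}$. The function values sum to $-A_N\Delta_N$. The inner products with $v_j$ sum to
\[
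\lambda_j\ip{v_j}{Z_j-\xs}-A_{j-1}\eta_{j-1}\ip{v_j}{g_{j-1}},
\]
where the second term is absent for $j=0$. For $j<N$, \eqref{eq:noise} gives
\[
2\lambda_j\,\E\ip{v_j}{Z_j-\xs}\le\E\big[\|Z_j-\xs\|^2-\|Z_{j+1}-\xs\|^2+\lambda_j^2\|v_j\|^2\big]+\lambda_j^2\sigma^2 .
\]
For $j=N$ we use $2\lambda_N\ip{v_N}{Z_N-\xs}\le\|Z_N-\xs\|^2+\lambda_N^2\|v_N\|^2$. We obtain
\begin{equation}\label{eq:master}
2A_N\,\E\,\Delta_N\le R^2+\sigma^2\sum_{t<N}\lambda_t^2+\sum_{t\le N}(\lambda_t^2-\lambda_t)\,\E\|v_t\|^2-\sum_{t<N}A_t\,T_t ,
\end{equation}
where $T_t=\E\big[\|v_{t+1}-v_t\|^2+2\eta_t\ip{v_{t+1}}{g_t}\big]$.

\paragraph{Exact gradients.}
In this case \eqref{eq:master} holds with $\sigma=0$. Take $\eta_t=1$, so that $T_t=\E\|v_t\|^2+\E\|v_{t+1}\|^2$. The coefficient of $\E\|v_t\|^2$ in \eqref{eq:master} is then $\lambda_t^2-2A_t$ for $t<N$, and $\lambda_N^2-A_N$ for $t=N$. Choose $\lambda_t=2\theta_t$ for $t<N$ and $\lambda_N=\theta_N$. Then $A_t=2\theta_t^2$ for $t<N$ and $A_N=\theta_N^2$, so all the coefficients vanish. This proves Theorem~\ref{thm:greedy}(c).

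\paragraph{Noisy gradients.}
Take the parameters defined before \eqref{eq:momentum}. Concavity of $u\mapsto\min\{u,\chi N\}$ gives $A_t\ge(t+1)\lambda_t/2$ for $t<N$, and hence $\eta_t\le\min\{1,\chi N/(t+1)\}$. Completing the square and using \eqref{eq:noise},
\[
T_t=\E\big[\|v_{t+1}-v_t+\eta_tg_t\|^2+2\eta_t\ip{v_t}{g_t}-\eta_t^2\|g_t\|^2\big]\ge\eta_t\,\E\|v_t\|^2-\eta_t^2\sigma^2 .
\]
Since $A_t\eta_t=\lambda_t^2$ and $\lambda_N=0$, inequality \eqref{eq:master} gives
\[
2A_N\,\E\,\Delta_N\le R^2+\sigma^2\sum_{t<N}\lambda_t^2(1+\eta_t).
\]
Comparison with integrals shows that $2A_N\ge\chi N^2(1-\chi/2)$ and $\sum_{t<N}\eta_t\le\chi N\log(e/\chi)$. Also $\lambda_t\le\chi N/2$. Therefore
\[
\E\,\Delta_N\le\frac{1}{1-\chi/2}\Big[\frac{R^2}{\chi N^2}+\frac{\sigma^2\chi N}{4}\big(1+\chi\log(e/\chi)\big)\Big].
\]
If $\chi<1$, then $\chi=2R/(\sigma N^{3/2})$ and the right side equals $\overline W_N$, which is at most $3\sigma R/\sqrt N$. If $\chi=1$, then $\sigma\le2RN^{-3/2}$ and the right side is $2R^2/N^2+\sigma^2N\le\overline W_N$. This proves Theorem~\ref{thm:greedy}(b) and the first claim of Proposition~\ref{prop:momentum}.

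\paragraph{The ratio $V_N/W_N$.}
If $\gamma\le4N$, the ratio is $1$ by Lemma~\ref{lem:threshold}(ii). Otherwise $\sigma/R<1/(2\sqrt N)$. Since $1/\Phi_N(c)\ge1/c-N$, the choice $c=1/(N+\sqrt N)$ in \eqref{eq:W} gives
\[
W_N\ge\frac{\sigma R}{\sqrt N}\Big[(1+N^{-1/2})^{-1/2}-\frac{\sigma}{2R}\Big]=(1-o(1))\frac{\sigma R}{\sqrt N}.
\]
Along the sequences in Proposition~\ref{prop:momentum} we have $\chi\to0$, so $W_N\le V_N\le\overline W_N=(1+o(1))\sigma R/\sqrt N$. This proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

If \eqref{eq:star} holds, Proposition~\ref{prop:sgd} applied to each instance of $\Cl_d$ gives $V_N\le W_N$, and Theorem~\ref{thm:lower} gives $V_N\ge W_N$. If \eqref{eq:star} fails, Theorem~\ref{thm:lower} gives $V_N>W_N$. Lemma~\ref{lem:threshold}(ii) shows that \eqref{eq:star} holds for $N\ge\gamma/4$. By Lemma~\ref{lem:threshold}(iii), for any $C>4$ it fails when $\gamma=CN$ and $N$ is large. \qed

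\end{document}
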